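# Oracle inequalities in quasi-polynomial time for mixtures of product distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Greedy mixture estimators have risk bounds that allow a misspecified model and unbounded density ratios, but each greedy step is a non-convex search. This paper shows that the search can be bypassed whenever the components are product distributions. From a sample of an *arbitrary* distribution on $\{1,\dots,b\}^d$, a deterministic algorithm computes a density whose relative entropy risk is within $\epsilon$ of the approximation error of the best mixture of $k$ product distributions. The sample size and the number of arithmetic operations are $(dbk/\epsilon)^{O(\log(k/\epsilon))}$. The components are unconstrained, and $k$ can be replaced by Li's complexity constant.

The result extends to products of Lipschitz densities on $\mathbb R^d$ when the data have bounded first moments, with the Lipschitz constant and the moment bound entering the base of the cost. This covers Gaussian mixtures with arbitrary means and arbitrary diagonal covariances above a variance floor.

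The estimator is a sequential model and need not be a mixture. We show that calibrating its predictions against tests of logarithmic degree forces a truncated form of the optimality condition for mixture likelihoods. For $d\ge k/\epsilon$ and small $\epsilon$, statistical query algorithms need an exponent of the same order. Requiring the output to be a finite mixture of unit-covariance Gaussians makes the Gaussian problem NP-hard under randomized reductions at inverse polynomial accuracy.

## 1 Introduction

Jones [1992] and Barron [1993] showed that greedy approximation from a convex hull can converge at a rate that does not depend on dimension. Li [1999] carried the idea to mixture density estimation, for families with a bounded density ratio. Brinda, Klusowski and Barron removed that restriction for Gaussian location mixtures. Using the redundancy method of Barron and Cover [1991], they bound Bhattacharyya risk by the relative entropy approximation error plus a term of order $(\log n)^2/\sqrt n$. The data need not come from a mixture.

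One purpose of greedy estimation is to make the optimization feasible. However, each step maximizes a multimodal function of $d$ variables, and these works assume that the maximizer is available. The question remains whether an inequality of the form

$$\mathbb E\,D(P\|\hat P)\le \inf_Q D(P\|\bar\Phi_Q)+\epsilon \tag{1}$$

can be attained by any efficient procedure. Here $P$ is arbitrary and $\bar\Phi_Q$ ranges over mixtures of bounded complexity. The leading constant matters, because under misspecification the approximation error may be of order $d$.

We attain (1) in quasi-polynomial time, and in polynomial time for fixed complexity and accuracy. The family consists of all product distributions on a finite alphabet, with an extension to products of Lipschitz densities.

The efficient high-dimensional algorithms that we know of assume that $P$ is a mixture or is close to one. For $k$ binary product distributions, Feldman et al. [2008] need time $(d/\epsilon)^{O(k^3)}$. Chen and Moitra [2019] lower the exponent of $d$ to $O(k^2)$, and to $O(\log k)$ when the components are uniform on subcubes. For spherical Gaussians, Diakonikolas and Kane [2020] and Gatmiry et al. [2024] give quasi-polynomial algorithms, and Do and Dao [2026] give a polynomial one. Chen and Kalavasis [2026] treat well-conditioned covariances in quasi-polynomial time. The robust algorithms of Diakonikolas et al. [2016] and Bakshi et al. [2022] tolerate a small fraction of corrupted data, with running time at least exponential in $k$. None of these results gives (1). Our exponent $O(\log(k/\epsilon))$ also improves on the cited bounds for general product mixtures when the model is correct and $k$ is large relative to $\log(1/\epsilon)$.

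Several ingredients come from earlier work. Updating a predictor until it passes a class of tests is the method of multicalibration [Hébert-Johnson et al., 2018; Dwork et al., 2021]. Its likelihood form appears in Vadhan and Zheng [2012] and Alvarez-Melis et al. [2022]. Truncating a product through elementary symmetric polynomials comes from the study of limited independence [Gopalan and Yehudayoff, 2020], and we use a sharp inequality of Tao [2025]. Chen and Kalavasis [2026] approximate the square root of a likelihood ratio by a polynomial, and Gatmiry et al. [2024] use denoised observations as centers. Our contribution is the proof that low-degree calibration, localized by the model's own predictions, controls the likelihood ratio of every product distribution on every data set.

Section 2 describes the algorithm and bounds its redundancy. Section 3 derives the risk bounds, Section 4 gives the computational lower bounds, and Section 5 discusses limitations. All proofs follow Section 5. The letter $C$ denotes an absolute constant that may change between appearances. Running times count arithmetic operations, comparisons, square roots, exponentials and logarithms of real numbers.

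## 2 Redundancy of calibrated models

Let $\mathcal X:=\{1,\dots,b\}^d$ with $b\ge2$. For probability vectors $\theta_1,\dots,\theta_d$ on $\{1,\dots,b\}$, put $\phi_\theta(x):=\prod_i\theta_i(x_i)$. A probability measure $Q$ on the parameters defines the mixture $\bar\Phi_Q$ with density $\bar\phi_Q:=\int\phi_\theta\,dQ(\theta)$. Li's complexity constant, and the quantity that we will use, are

$$c_Q^2(P):=\mathbb E_{X\sim P}\frac{\int\phi_\theta^2(X)\,dQ(\theta)}{\bar\phi_Q^2(X)},\qquad \kappa_Q(P):=\min\{|\mathrm{supp}\,Q|,\ c_Q^2(P)\},$$

with $0/0$ read as $\infty$. Thus $\kappa_Q(P)\ge1$, and $\kappa_Q(P)\le k$ for a $k$-component mixture. We write $P_n$ for the empirical distribution of $n$ data points, $P_nf$ for the average of $f$ over them, and $H^2(p,q):=1-\sum\sqrt{pq}$.

A mixture density $p$ maximizes the likelihood over all mixtures exactly when $P_n(\phi_\theta/p)\le1$ for every $\theta$ [Lindsay, 1983]. We will obtain a truncated version of this condition without searching over $\theta$.

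A *sequential model* $u$ assigns a positive probability vector $u_i=u_i(\cdot\mid x_{<i})$ to each position $i$ and prefix $x_{<i}$. For a function $G$ of $x_1,\dots,x_i$, define

$$\mathsf E_iG(x_{<i}):=\sum_a u_i(a\mid x_{<i})\,G(x_{<i},a).$$

Fix a positive integer $\ell$, and set

$$M:=e^\ell,\qquad \lambda:=\frac1{bd^2M^2},\qquad \tau:=(dbM)^{-C_1\ell},$$

where $C_1$ is a sufficiently large absolute integer. The *variables of index $j$* are the $3b$ functions

$$\mathbf 1\{x_j=a\},\qquad u_j(a),\qquad \omega_j(a):=\sqrt{\frac{\lambda}{u_j(a)+\lambda}},\qquad a=1,\dots,b.$$

They take values in $[0,1]$. A data point $x'$, called the *anchor*, and an integer $R\in\{1,\dots,d\}$ define a *localizer*

$$\chi_i(x):=\mathbf 1\Big\{\sum_{j\le i}H^2\big(u_j(\cdot\mid x_{<j}),\,u_j(\cdot\mid x'_{<j})\big)\le R\Big\}.$$

Notice that $\chi_i$ depends only on $x_{<i}$ and is non-increasing in $i$. A *test at position $i$* is $\chi_i$ times a monomial of degree at most $C_1\ell$ in the variables of index at most $i$. The model is *calibrated* if

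$$|P_n(G-\mathsf E_iG)|\le\tau\qquad\text{for every $i$ and every test $G$ at position $i$.}$$

**The algorithm.** Start with every $u_i$ uniform. While the model is not calibrated, take the first violated test $G$ in some fixed order. Let $i$ be its position and $\sigma$ the sign of $P_n(G-\mathsf E_iG)$. Replace $u_i$ by the probability vector proportional to

$$u_i(a\mid x_{<i})\,\exp\{\sigma\tau\,G(x_{<i},a)\},$$

leaving the other conditionals unchanged as functions of the prefix. The tests are always those of the current model. On termination, return

$$\hat p(x):=\prod_{i=1}^d\frac{u_i(x_i\mid x_{<i})+\lambda}{1+b\lambda}.$$

**Theorem 2.1.** *For every data set of $n$ points in $\mathcal X$, the following hold.*

*(i) The algorithm stops after $n^2(dbM)^{O(\ell)}$ operations. Its output belongs to a set $\mathcal U$ of densities that depends only on $d,b,\ell$ and has $\log|\mathcal U|\le(dbM)^{O(\ell)}$. One can evaluate $\hat p$, or sample from it, in $(dbM)^{O(\ell)}$ operations.*

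*(ii) For every $\theta$, the likelihood ratio $L_\theta:=\phi_\theta/\hat p$ satisfies*

$$P_n\min(L_\theta,M)\le1+\frac CM,\qquad P_n\big[\log^+(L_\theta/M)\big]^2\le\frac CM. \tag{2}$$

The reasoning behind (ii) is as follows. Under a calibrated model, low-degree statistics of the data behave like martingales. If the predictions along $x$ stay close to $\theta$, then $\sqrt{L_\theta(x)}$ is nearly a polynomial of degree $O(\ell)$, so $L_\theta$ averages to at most about one. If the predictions stray far from $\theta$, then a fractional power of $L_\theta$ shows that $L_\theta(x)$ is usually negligible.

The obstacle is that distance to the unknown $\theta$ cannot be used in a test, and a low-degree polynomial cannot cut it off sharply enough. The anchor solves this. The data point whose predictions are closest to $\theta$ stands in for $\theta$, at all distances at once.

**Corollary 2.2.** *For every data set and every $Q$,*

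$$P_n\log\frac{\bar\phi_Q}{\hat p}\le C\sqrt{\frac{\kappa_Q(P_n)}{M}}.$$

The bound on $|\mathcal U|$ does not involve $n$. Consider the two-part code that first names $\hat p$ and then encodes the data with it. On every data set, its length per observation exceeds $P_n\log(1/\bar\phi_Q)$ by at most

$$C\sqrt{\kappa_Q(P_n)/M}+(dbM)^{O(\ell)}/n.$$

## 3 Risk of calibrated models

The short description of $\hat p$ turns the redundancy bound into a risk bound.

**Theorem 3.1.** *There is an absolute constant $C_2$ with the following property. Let $P$ be any distribution on $\mathcal X$, and let $\hat P$ be computed from $n\ge(dbM)^{C_2\ell}$ independent draws from $P$. Then for every $Q$,*

$$\mathbb E\,D(P\|\hat P)\le D(P\|\bar\Phi_Q)+C\left(\frac{\kappa_Q(P)}M\right)^{1/2} \tag{3}$$

*and*

$$\mathbb E\,H^2(P,\hat P)\le 2H^2(P,\bar\Phi_Q)+C\left(\frac{\kappa_Q(P)}M\right)^{1/4}. \tag{4}$$

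Take $M$ of order $K/\epsilon^4$, where $K\ge1$ and $\epsilon<1/2$. Both remainders are then at most $\epsilon$ for all $Q$ with $\kappa_Q(P)\le K$, and the sample size and running time are

$$(dbK/\epsilon)^{O(\log(K/\epsilon))}.$$

Inequality (4) is informative even when the relative entropy is infinite. For instance, if $P$ is within total variation $\alpha$ of a $K$-component mixture, then $\mathbb EH^2(P,\hat P)\le2\alpha+\epsilon$. This robustness parallels that of maximum likelihood over convex models [Baraud and Birgé, 2018].

The dependence on $b$ is mild enough that continuous data can be quantized. Define $\bar\phi_Q$ and $\kappa_Q$ as before for densities on $\mathbb R^d$.

**Theorem 3.2.** *Let $\Lambda,B,K\ge1$ and $0<\epsilon<1/2$. Let $\Phi$ be the family of all products of $d$ univariate $\Lambda$-Lipschitz probability densities. There is a density estimator $\hat q$, with sample size and running time*

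$$(d\Lambda BK/\epsilon)^{O(\log(K/\epsilon))},$$

*such that for every distribution $P$ on $\mathbb R^d$ with $\max_i\mathbb E_P|X_i|\le B$, and every mixture over $\Phi$ with $\kappa_Q(P)\le K$,*

$$\mathbb E\,\mathbb E_{X\sim P}\log\frac{\bar\phi_Q(X)}{\hat q(X)}\le\epsilon.$$

When $D(P\|\bar\Phi_Q)$ is finite, the left side is the excess relative entropy risk in (1). With $\Lambda=\max(1,\sigma^{-2})$, the family contains the components of the Gaussian radial basis mixtures of Brinda, Klusowski and Barron, with unconstrained means. It also contains every Gaussian with diagonal covariance at least $\sigma^2I_d$, as well as products of Laplace, logistic and Cauchy densities with scales at least $\sigma$. Each coordinate of each component may have its own shape.

## 4 Limits of computation

A statistical query algorithm with tolerance $\eta$ learns about $P$ only by submitting functions $f$ with values in $[-1,1]$. For each one it receives a number within $\eta$ of $\mathbb E_Pf$. The next result adapts the parity argument of Blum et al. [1994].

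**Theorem 4.1.** *Let $k\ge2$, $\epsilon\le1/192$ and $s:=\lfloor\log_2\frac{k-1}{48\epsilon}\rfloor\le d$. Suppose an algorithm makes at most $q$ statistical queries of tolerance $\eta$ and attains (1) against mixtures of $k$ product distributions, for every $P$ on $\{-1,1\}^d$. Then*

$$\frac q{\eta^2}\ge\frac16\left(\frac d{2s}\right)^s-4.$$

For $d\ge k/\epsilon$ this is $d^{\Omega(\log(k/\epsilon))}$, which matches Theorem 3.1 up to the constant in the exponent. It is evidence of optimality and not an unconditional proof. The query model does not contain all algorithms, and ours inspects individual data points. The hard distributions are instances of $s$-sparse parity with noise.

Tosh and Dasgupta [2018] proved that maximum likelihood is NP-hard for Gaussian mixtures with a prescribed number of components. Allowing any number of components does not remove the difficulty of (1). Let $\gamma$ be the standard normal density on $\mathbb R^d$.

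**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. Suppose a procedure receives samples from any density between $\gamma/2$ and $3\gamma/2$ and returns a finite mixture of unit-covariance Gaussians. Suppose it attains (1) with $\epsilon=cd^{-8}$ against two-component mixtures of such Gaussians. Then the clique problem on $d$ vertices can be decided, with one-sided error, by $O(d^8)$ calls to the procedure and polynomial expected work per sample and per returned component.*

Theorem 3.2 handles these same distributions, at this same accuracy, in time $d^{O(\log d)}$. Unless NP has randomized quasi-polynomial algorithms, that speed is available only to estimators that leave the Gaussian mixture model.

## 5 Discussion

The statistical bounds for greedy mixtures ask for only polynomially many observations. Our estimator asks for quasi-polynomially many, and Theorem 4.1 suggests that this is the price of efficient computation. The constants in our exponent are large, and we make no claim of practicality.

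Independence within components is used in two places. It makes the square root of each conditional likelihood ratio a low-degree polynomial in our variables, and it lets one anchor represent $\theta$ along every path. The first property survives for Markov chains, but the second does not. We leave open whether (1) can be attained at similar cost for mixtures of Markov chains or of well-conditioned Gaussians. For unrestricted covariances, statistical query algorithms need $d^{\Omega(k)}$ in high dimension even when the model is correct [Diakonikolas et al., 2017].

## Proofs

*Proof of **Theorem 2.1(i)**.* By Hoeffding's lemma, $\log\mathsf E_ie^{\sigma\tau G}\le\sigma\tau\mathsf E_iG+\tau^2/8$. An update therefore raises $P_n\sum_j\log u_j(x_j)$ by at least

$$\tau|P_n(G-\mathsf E_iG)|-\tau^2/8\ge\tau^2/2.$$

This average starts at $-d\log b$ and is never positive, so there are at most $2d\tau^{-2}\log b$ updates. Each is specified by $i$, $R$, $\sigma$, a monomial and an anchor in $\mathcal X$, which leaves at most $2d^2b^d(3db+1)^{C_1\ell}$ possibilities. The bound on $\log|\mathcal U|$ follows.

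Call the $db$ numbers $u_i(a\mid x_{<i})$ the table of $x$. The table of $x$ after an update is computed from the tables of $x$ and of the anchor before it. The algorithm maintains the tables of the data and checks at most $nd^2(3db+1)^{C_1\ell}$ tests per round. To evaluate $\hat p(x)$, replay the updates using the stored anchor tables. Row $i$ of a table depends only on $x_{<i}$, so $d$ such evaluations produce a sample. □

For part (ii), let $u$ be the final, calibrated model. Write $e_r(z)$ for the $r$th elementary symmetric polynomial of $z\in\mathbb R^d$, with $e_0=1$ and $e_r=0$ for $r>d$, and put $s_r:=e_r/\binom dr$ for $r\le d$. Tao [2025] proves that there is an absolute constant $C_0\ge1$ such that, for all $z\in\mathbb R^d$ and $1\le m<r\le d$,

$$|s_r|^{1/r}\le C_0\sqrt{r/m}\,\max\big(|s_m|^{1/m},|s_{m+1}|^{1/(m+1)}\big).$$

The bounds $(d/j)^j\le\binom dj\le(ed/j)^j$ convert this to

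$$|e_r|^{1/r}\le4C_0\max\big(|e_m|^{1/m},|e_{m+1}|^{1/(m+1)}\big)\qquad\text{for all }r>m. \tag{5}$$

From now on, fix

$$\rho_0:=\lceil6000C_0^2\rceil,\qquad t_0:=64\ell,\qquad m:=176\rho_0t_0.$$

In particular $m=O(\ell)$.

For a polynomial in the variables, let its *norm* be the sum of the absolute values of its coefficients. The norm is subadditive and submultiplicative. On polynomials in the variables of index at most $i$, the operator $\mathsf E_i$ increases neither degree nor norm. Indeed, it replaces a power of $\mathbf 1\{x_i=a\}$ by $u_i(a)$, and products of distinct indicators of index $i$ vanish.

**Lemma 5.1.** *Let $\chi$ be a localizer and $Y_0$ a constant. Suppose $Y_i=Y_{i-1}$ where $\chi_i=0$. Suppose that where $\chi_i=1$, $Y_i$ equals a polynomial in the variables of index at most $i$, with degree at most $C_1\ell$ and norm at most $4^{-m}/(d\tau)$. Then*

$$P_nY_d\le Y_0+P_n\sum_{i=1}^d(\mathsf E_iY_i-Y_{i-1})+4^{-m}.$$

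*Proof.* Let $\Pi_i$ be the polynomial. Since $\chi_i$ and $Y_{i-1}$ depend only on $x_{<i}$, we have $Y_i-\mathsf E_iY_i=\chi_i\Pi_i-\mathsf E_i(\chi_i\Pi_i)$. Expand $\Pi_i$ into monomials. Calibration gives $P_n(Y_i-\mathsf E_iY_i)\le4^{-m}/d$. Now sum over $i$. □

The next lemma is the main step. It bounds a product of $d$ factors using only tests of degree $O(m)$.

**Lemma 5.2.** *Let $\chi$ be a localizer and $\rho_0\le\rho\le\rho_0d/\lambda$. For each $i$, let $z_i$ be a polynomial in the variables of index at most $i$, with degree at most $4$ and norm at most $(2dbM)^2$. Put $v_i:=-\mathsf E_iz_i$. Suppose that at every $x$,*

$$\mathsf E_i(1+z_i)^2\le1\ \text{ for all } i,\qquad\sum_i\chi_iv_i\le A:=\frac m{8\rho}.$$

*Then there is a set $\mathcal B$ with $P_n(\mathcal B)\le e^{-m}(\rho_0/\rho)^m$ and*

$$P_n\Big[\mathbf 1_{\mathcal B^c}\,\chi_d\prod_i(1+z_i)^2\Big]\le1+5\cdot4^{-m}.$$

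*Proof.* Replace $z_i$ by $\chi_iz_i$ and $v_i$ by $\chi_iv_i$. This changes nothing where $\chi_d=1$. The first hypothesis says that $\mathsf E_iz_i^2\le2v_i$, so $v_i\ge0$. Let $e_{r,i}:=e_r(z_1,\dots,z_i)$, so that

$$e_{r,i}=e_{r,i-1}+z_ie_{r-1,i-1}.$$

Define

$$F_i:=\sum_{r=0}^{m+1}\rho^re_{r,i}^2,\qquad S_i:=\sum_{r=0}^me_{r,i},\qquad N_i:=1-\frac1{2A}\sum_{j\le i}v_j.$$

Then $F_0=S_0=N_0=1$ and $N_i\in[1/2,1]$, and $N_i$ depends only on $x_{<i}$.

Both $N_i^{m+1}F_i$ and $S_i^2$ satisfy the hypotheses of Lemma 5.1. They do not move when $\chi_i=0$. When $\chi_i=1$, all earlier values of $\chi$ equal one, so they are polynomials of degree at most $12(m+1)$. Their norms are $(dbM)^{O(m)}$, because $\rho$, $1/A$ and the norms of the $z_j$ and $v_j$ are all $(dbM)^{O(1)}$. The implied constants do not involve $C_1$, so a large enough $C_1$ suffices. This is the only requirement on $C_1$.

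*Bounding $F$.* In the next display the $e_r$ are taken at time $i-1$. The recursion and Cauchy–Schwarz give

$$\mathsf E_iF_i-F_{i-1}\le2v_i\sum_{r=1}^{m+1}\rho^r\big(|e_re_{r-1}|+e_{r-1}^2\big)\le2v_i(\sqrt\rho+\rho)F_{i-1}\le4\rho v_iF_{i-1}.$$

Also $N_i\le N_{i-1}(1-v_i/2A)$ and $m/2A=4\rho$, so $N_i^m\le N_{i-1}^me^{-4\rho v_i}$. Hence $N_i^m\,\mathsf E_iF_i\le N_{i-1}^mF_{i-1}$. Multiplying by $N_i=N_{i-1}-v_i/2A$,

$$\mathsf E_i\big[N_i^{m+1}F_i\big]-N_{i-1}^{m+1}F_{i-1}\le-\frac{v_i}{2A}N_{i-1}^mF_{i-1}.$$

Lemma 5.1 and $N_i\ge1/2$ now give

$$P_nF_d\le2^{m+2},\qquad P_n\sum_iv_iF_{i-1}\le2^{m+2}A. \tag{6}$$

*Bounding $S$.* Put $S':=S_{i-1}-e_{m,i-1}$, so that $S_i=S_{i-1}+z_iS'$. Then

$$\mathsf E_iS_i^2-S_{i-1}^2\le-2v_iS_{i-1}S'+2v_iS'^2=-2v_iS'e_{m,i-1}.$$

By Cauchy–Schwarz $|S'|\le\sqrt{2F_{i-1}}$, and by definition $|e_{m,i-1}|\le\rho^{-m/2}\sqrt{F_{i-1}}$. The increment is thus at most $3\rho^{-m/2}v_iF_{i-1}$. Since $12A\le2^m$ and $\rho\ge256$, Lemma 5.1 and (6) give

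$$P_nS_d^2\le1+4^{-m}+12A\,(2/\sqrt\rho)^m\le1+2\cdot4^{-m}. \tag{7}$$

*Truncating the product.* Let $\mathcal B$ be the set on which

$$\max\big(|e_{m,d}|^{1/m},|e_{m+1,d}|^{1/(m+1)}\big)>\frac1{16C_0}.$$

On $\mathcal B$ we have $F_d\ge(\rho/256C_0^2)^m$. By (6) and Markov's inequality,

$$P_n(\mathcal B)\le(2048C_0^2/\rho)^m\le e^{-m}(\rho_0/\rho)^m.$$

Off $\mathcal B$, inequality (5) gives $|e_{r,d}|\le4^{-r}$ for all $r>m$. Write $\delta:=4^{-m}$. Since $\prod_i(1+z_i)=\sum_re_{r,d}$, off $\mathcal B$ we have

$$\prod_i(1+z_i)^2\le(|S_d|+\delta)^2\le(1+\delta)S_d^2+\delta+\delta^2.$$

Averaging and using (7) completes the proof. □

Now fix $\theta$ and define

$$y_i:=\sqrt{\frac{\theta_i(x_i)}{u_i(x_i)+\lambda}}-1,\qquad h_i:=-\mathsf E_iy_i,\qquad W:=\sum_ih_i,\qquad L:=\prod_i(1+y_i)^2.$$

Then $L_\theta=(1+b\lambda)^dL\le e^{1/M^2}L$.

**Lemma 5.3.** *Let $t$ be a positive integer, $0<\alpha\le1$ and $\rho_0\le\rho\le\rho_0d/\lambda$, with $176\rho\alpha^2t\le m$. Then there is a set $\mathcal B$ with $P_n(\mathcal B)\le e^{-m}(\rho_0/\rho)^m$ and*

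$$P_n\Big[\mathbf 1_{\mathcal B^c}\mathbf 1\{W\le t\}\,L^\alpha e^{\alpha(1-\alpha)W}\Big]\le1+5\cdot4^{-m}.$$

*Proof.* We have

$$1+y_i=\lambda^{-1/2}\sum_a\sqrt{\theta_i(a)}\,\mathbf 1\{x_i=a\}\,\omega_i(a).$$

So $y_i$ and $h_i$ are polynomials of degree at most $2$ and norm at most $1+\sqrt{b/\lambda}=1+dbM$. Moreover $\mathsf E_i(1+y_i)^2\le\sum_a\theta_i(a)=1$, which gives $\mathsf E_iy_i^2\le2h_i$. For $w\ge0$ one has $0\le\sqrt w-w/\sqrt{w+\lambda}\le\sqrt\lambda$. Therefore $h_i\le1$ and

$$H^2(u_i,\theta_i)\le h_i\le H^2(u_i,\theta_i)+\sqrt{b\lambda}. \tag{8}$$

*Choosing the anchor.* We may assume that some data point has $W\le t$, since otherwise there is nothing to prove. Let

$$V(x):=\sum_iH^2\big(u_i(\cdot\mid x_{<i}),\theta_i\big),$$

and let $x^*$ minimize $V$ among the data points. By (8), $V(x^*)\le t$. Take the localizer with anchor $x^*$ and $R=\min(4t,d)$.

We use the inequality $H^2(p,q)\le2H^2(p,r)+2H^2(r,q)$ twice. First, if $W(x)\le t$, then the sum defining $\chi_d(x)$ is at most $2V(x)+2V(x^*)\le4t$. It is also at most $d$, so $\chi_d(x)=1$. Second, for every $x$, (8) gives

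$$\sum_i\chi_ih_i\le2R+2V(x^*)+d\sqrt{b\lambda}\le11t. \tag{9}$$

*Taking a fractional power.* Let $\beta:=\alpha(1-\alpha)$ and define $z_i$ by

$$1+z_i:=(1+\alpha y_i)(1+\beta h_i).$$

Its degree and norm are as required in Lemma 5.2. Since $\mathsf E_i(1+\alpha y_i)^2\le1-2\alpha h_i+2\alpha^2h_i=1-2\beta h_i$,

$$\mathsf E_i(1+z_i)^2\le(1-2\beta h_i)(1+\beta h_i)^2\le1.$$

Furthermore,

$$v_i=1-(1-\alpha h_i)(1+\beta h_i)=\alpha^2h_i+\alpha\beta h_i^2\le2\alpha^2h_i.$$

By (9), $\sum_i\chi_iv_i\le22\alpha^2t\le m/8\rho$, so Lemma 5.2 applies. Finally, $1+\alpha y_i\ge(1+y_i)^\alpha$ and $(1+\beta h_i)^2\ge e^{\beta h_i}$, whence $\prod_i(1+z_i)^2\ge L^\alpha e^{\beta W}$. □

*Proof of **Theorem 2.1(ii)**.* Lemma 5.3 with $\alpha=1$, $t=t_0$ and $\rho=\rho_0$ provides a set $\mathcal B_0$ with

$$P_n(\mathcal B_0)\le e^{-m},\qquad P_n\big[\mathbf 1_{\mathcal B_0^c}\mathbf 1\{W\le t_0\}L\big]\le1+5\cdot4^{-m}. \tag{10}$$

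Let $Z:=W+\log^+L$. For $j\ge1$, put $t_j:=2^jt_0$ and

$$\mathcal E_j:=\{L\ge1/M,\ t_j/2<Z\le t_j\}.$$

Since $Z\le d+d\log(1/\lambda)\le d/\lambda$, only indices with $2^j\le d/\lambda$ matter. For these, apply Lemma 5.3 with

$$t=t_j,\qquad\alpha=2^{-1-3j/4},\qquad\rho=2^{j/2}\rho_0.$$

This is permitted because $176\rho\alpha^2t_j=m/4$. On $\mathcal E_j$ we have $W\le t_j$ and

$$\alpha\log L+\alpha(1-\alpha)W\ge\alpha(Z/2-\ell)\ge\alpha t_j/8=4\ell\,2^{j/4}.$$

Markov's inequality gives

$$P_n(\mathcal E_j)\le e^{-m}2^{-jm/2}+2\exp(-4\ell\,2^{j/4}).$$

Since $m\ge64\ell$, summing yields

$$\sum_{j\ge1}t_j^2P_n(\mathcal E_j)\le C\ell^2e^{-4\ell}\le C/M^2. \tag{11}$$

Every point has $L<1/M$, or has $Z\le t_0$, or lies in some $\mathcal E_j$. Therefore

$$\min(L,M)\le\frac1M+\mathbf 1_{\mathcal B_0^c}\mathbf 1\{W\le t_0\}L+M\mathbf 1_{\mathcal B_0}+M\sum_j\mathbf 1_{\mathcal E_j}.$$

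Using $(\log^+w)^2\le w$, we likewise have

$$\big[\log^+(L/M)\big]^2\le\mathbf 1_{\mathcal B_0^c}\mathbf 1\{W\le t_0\}\frac LM+t_0^2\mathbf 1_{\mathcal B_0}+\sum_jt_j^2\mathbf 1_{\mathcal E_j}.$$

Average these using (10) and (11). This proves (2) for $L$, and the factor $e^{1/M^2}$ between $L$ and $L_\theta$ changes only $C$. □

The next lemma is where the complexity of the mixture enters. Let $\pi_x(d\theta):=\phi_\theta(x)Q(d\theta)/\bar\phi_Q(x)$ be the posterior distribution, taken to be the zero measure if $\bar\phi_Q(x)=0$.

**Lemma 5.4.** *Let $X\sim P$, and let $\xi_\theta\ge0$ be random variables, jointly measurable in $\theta$, with $\mathbb E\xi_\theta^2\le\delta$ for every $\theta$. Then $\mathbb E\int\xi_\theta\,\pi_X(d\theta)\le\sqrt{\kappa_Q(P)\,\delta}$.*

*Proof.* The integral equals $\int\xi_\theta\,(\phi_\theta/\bar\phi_Q)(X)\,dQ$. Cauchy–Schwarz, over $\theta\sim Q$ and the underlying probability space together, bounds its expectation by $\sqrt{c_Q^2(P)\delta}$. If $Q$ has $k$ atoms $\theta^1,\dots,\theta^k$, the integral is at most $(\sum_j\xi_{\theta^j}^2)^{1/2}$, whose expectation is at most $\sqrt{k\delta}$. □

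*Proof of **Corollary 2.2**.* We may assume that $\bar\phi_Q>0$ at all data points. Put $\xi_\theta:=\log^+(L_\theta/M)$, so that $\min(L_\theta,M)=L_\theta e^{-\xi_\theta}$. By Jensen's inequality,

$$\int\min(L_\theta,M)\,dQ=\frac{\bar\phi_Q}{\hat p}\int e^{-\xi_\theta}\,d\pi_x\ge\frac{\bar\phi_Q}{\hat p}\exp\Big(-\int\xi_\theta\,d\pi_x\Big).$$

Since $\log w\le w-1$,

$$\log\frac{\bar\phi_Q}{\hat p}\le\int\min(L_\theta,M)\,dQ-1+\int\xi_\theta\,d\pi_x.$$

Average over the data, and apply (2) and Lemma 5.4 with $P_n$ in place of $P$. □

This proof uses only (2). It applies to any family of densities, with any positive function in place of $\hat p$.

*Proof of **Theorem 3.1**.* Suppose each $p\in\mathcal U$ is assigned a function $f_p$ with values in a fixed interval of length $r$. Hoeffding's maximal inequality gives

$$\mathbb E\max_{p\in\mathcal U}(P-P_n)f_p\le r\sqrt{\frac{\log|\mathcal U|}{2n}}. \tag{12}$$

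We apply this to $\log(1/p)$, with $r=d\log(2/\lambda)$, and to $\min(\phi_\theta/p,M)$ for a fixed $\theta$, with $r=M$. For $C_2$ large, the right side is at most $1/M$ in both cases.

For (3), assume that $D(P\|\bar\Phi_Q)$ is finite. Then

$$\mathbb ED(P\|\hat P)-D(P\|\bar\Phi_Q)=\mathbb EP_n\log\frac{\bar\phi_Q}{\hat p}+\mathbb E(P-P_n)\log\frac1{\hat p}.$$

Use Corollary 2.2 and (12). Because $\mathbb Ec_Q^2(P_n)=c_Q^2(P)$, concavity gives $\mathbb E\sqrt{\kappa_Q(P_n)}\le\sqrt{\kappa_Q(P)}$, and (3) follows.

For (4), inequalities (2) and (12) show that $\mathbb EP\min(L_\theta,M)\le1+C/M$ for each $\theta$. In particular $\mathbb EP\{L_\theta>M\}\le C/M$. Define

$$f:=\int\min(\phi_\theta,M\hat p)\,dQ\le\bar\phi_Q,$$

so that $\mathbb EP(f/\hat p)\le1+C/M$. Let $p$ be the density of $P$. The inequality of arithmetic and geometric means gives

$$\sqrt{pf}\le\tfrac14\,pf/\hat p+\tfrac12\sqrt{p\hat p}+\tfrac14f.$$

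Summing over $x$ and rearranging,

$$H^2(P,\hat P)\le2\Big(1-\sum\sqrt{pf}\Big)+\tfrac12\big(P(f/\hat p)-1\big).$$

Let $g(x):=\pi_x\{\theta:L_\theta(x)>M\}$. Then $\bar\phi_Q-f\le g\bar\phi_Q$, and so

$$\sum\sqrt{p\bar\phi_Q}-\sum\sqrt{pf}\le\sum\sqrt{pg\bar\phi_Q}\le\sqrt{Pg}.$$

Lemma 5.4 with $\xi_\theta=\mathbf 1\{L_\theta(X)>M\}$ gives $\mathbb EPg\le\sqrt{C\kappa_Q(P)/M}$. Taking expectations proves (4). □

*Proof of **Theorem 3.2**.* Put

$$T:=\lceil(60d\Lambda B/\epsilon)^2\rceil,\qquad w:=1/\lceil12dT\Lambda/\epsilon\rceil,\qquad\delta:=\Lambda w^2.$$

Partition $[-T,T)$ into intervals of length $w$, and let its complement be one further cell. There are $b\le3T/w$ cells, and $db\delta\le\epsilon/4$. Let $\nu$ equal $1/w$ on $[-T,T)$ and $T/(2t^2)$ at points $t$ outside it, so that $\nu$ integrates to one on each cell. Write $\tilde x$ for the string of cells containing the coordinates of $x$. Run the algorithm on the quantized sample and return

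$$\hat q(x):=\hat p(\tilde x)\prod_i\nu(x_i).$$

For a $\Lambda$-Lipschitz density $\theta_i$, define a probability vector on the cells by

$$\tilde\theta_i(a):=\frac{\delta+\int_a\theta_i}{1+b\delta}.$$

If $t$ lies in a bounded cell $a$, the Lipschitz condition gives $\theta_i(t)\le\nu(t)(\delta+\int_a\theta_i)$. On the unbounded cell, use $\theta_i\le\sqrt\Lambda$, which holds for every $\Lambda$-Lipschitz density. Together these give

$$\frac{\phi_\theta(x)}{e^{\epsilon/4}J(x)\hat q(x)}\le\frac{\phi_{\tilde\theta}(\tilde x)}{\hat p(\tilde x)},\qquad\text{where }J(x):=\prod_{i:\,x_i\notin[-T,T)}\frac{2\sqrt\Lambda\,x_i^2}{\delta T}.$$

The ratio on the left therefore satisfies (2). The proof of Corollary 2.2 yields

$$P_n\log\frac{\bar\phi_Q}{\hat q}\le C\sqrt{\frac{\kappa_Q(P_n)}M}+\frac\epsilon4+P_n\log J.$$

Both $P\{|X_i|\ge T\}$ and $\mathbb E\log^+(|X_i|/T)$ are at most $B/T$. Also $2\sqrt\Lambda\,T/\delta\le2T^6$. Hence

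$$\mathbb E\log J\le\frac{dB}T(3+6\log T)\le\frac{15dB}{\sqrt T}\le\frac\epsilon4.$$

The function $\log\bar\phi_Q$ is bounded above, and we may assume that its expectation is finite. The functions $\log\nu(X_i)$ are integrable. Only $\log\hat p(\tilde x)$ depends on the sample, so (12) transfers the bound from $P_n$ to $P$ at a cost of $1/M$. Take $M$ of order $K/\epsilon^2$. □

*Proof of **Theorem 4.1**.* Let $U$ be the uniform distribution. For a set $S$ of $s$ coordinates, put $x_S:=\prod_{i\in S}x_i$ and let $P_S$ have density $2^{-d}(1+x_S/2)$. Call $\mathbb E_{P_S}\log(2^dp)$ the *gain* of a density $p$. No density gains more than $D(P_S\|U)\le1/4$.

Let $w:=(k-1)2^{-s}$, so that $48\epsilon\le w<96\epsilon\le1/2$. Choose $k-1$ assignments of the coordinates in $S$ with $x_S=1$, and let $\mathcal A$ be the union of the corresponding subcubes. Then $U(\mathcal A)=w$ and $P_S(\mathcal A)=3w/2$. The density

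$$2^{-d}\big(1+(\mathbf 1_{\mathcal A}-w)/6\big)$$

is a mixture of $k$ product distributions. Since $\log(1+t)\ge t-t^2$ for $t\ge-1/2$, its gain is at least $w/12-w/24\ge2\epsilon$. The algorithm's expected gain must therefore be at least $\epsilon$ for every $S$.

Let the oracle answer $\mathbb E_Uf$ whenever that is permitted. Fix the algorithm's internal randomness, and consider the run in which all answers are of this form. Call $S$ *exposed* if some query in this run has $|\mathbb E_U(fx_S)|>2\eta$. By Parseval's identity, at most $q/4\eta^2$ sets are exposed.

For the remaining sets, say $N$ of them, the output is one and the same density. Its average gain over them is at most the relative entropy from the average of these $P_S$ to $U$. This is at most the corresponding chi-squared divergence, $1/4N$. Sum the gains over all $S$ and average over the internal randomness to get

$$\epsilon\binom ds\le\frac14+\frac q{16\eta^2}.$$

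Finally, use $\epsilon\ge2^{-s}/96$ and $\binom ds\ge(d/s)^s$. □

*Proof of **Theorem 4.2**.* Given a graph on $\{1,\dots,d\}$ and an integer $2\le t\le d$, define

$$F(\mu):=\sum_{(i,j):\,i\sim j}\mu_i^2\mu_j^2-\Big(1-\frac1{t-1}\Big)\|\mu\|^4,$$

the sum running over ordered adjacent pairs. By Motzkin and Straus [1965], the maximum of this sum on the unit sphere is $1-1/\omega$, where $\omega$ is the clique number. So $F\le0$ if $\omega<t$, while $F(\mu)\ge d^{-2}$ for some unit vector if $\omega\ge t$.

Let $\zeta:=d/(d+1)$ and $\psi:=F-\frac\zeta2\Delta F+\frac{\zeta^2}8\Delta^2F$, where $\Delta$ is the Laplacian. For standard normal $Z$, this makes $\mathbb E\psi(y+\sqrt\zeta Z)=F(y)$. Put $g(x):=e^{-\|x\|^2/2d}\psi(x)$. From $|\psi(x)|\le\|x\|^4+6d\|x\|^2+3d^2$ we get $|g|\le10d^2$. Completing the square gives

$$\mathbb Eg(\mu+Z)=\zeta^{d/2+4}\,e^{-\|\mu\|^2/(2d+2)}\,F(\mu).$$

Thus $p:=\gamma\,(1+g/20d^2)$ is a probability density between $\gamma/2$ and $3\gamma/2$, and it can be sampled by rejection. With $\Gamma_\mu(x):=\gamma(x-\mu)/\gamma(x)$, the quantity

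$$a(\mu):=\mathbb E_P\Gamma_\mu-1=\frac{\mathbb Eg(\mu+Z)}{20d^2}$$

has the same sign as $F(\mu)$.

Call $\mathbb E_P\log(f/\gamma)$ the gain of $f$. It is at most $D(P\|\gamma)\le1/4$. By Jensen's inequality, a mixture with positive gain has a component mean with $F(\mu)>0$, which certifies that $\omega\ge t$.

Conversely, suppose $\omega\ge t$. Some unit vector has $c'd^{-4}\le a(\mu)\le1/2$, for an absolute $c'>0$, and $\mathbb E_P(\Gamma_\mu-1)^2\le\frac32(e-1)\le3$. Give weight $w=a(\mu)/6$ to $\mu$ and the rest to the origin. This mixture has gain at least

$$wa(\mu)-3w^2=a(\mu)^2/12.$$

With $c:=c'^2/24$, the procedure's expected gain is then at least $cd^{-8}$. Its gain is therefore positive with probability at least $4cd^{-8}$. Run it $O(d^8)$ times and accept if any returned mean has $F(\mu)>0$. □

## References

D. Alvarez-Melis, V. Garg, and A. T. Kalai. Are GANs overkill for NLP? *NeurIPS*, 2022.

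A. Bakshi, I. Diakonikolas, H. Jia, D. M. Kane, P. K. Kothari, and S. S. Vempala. Robustly learning mixtures of $k$ arbitrary Gaussians. *STOC*, 2022.

Y. Baraud and L. Birgé. Rho-estimators revisited: general theory and applications. *The Annals of Statistics*, 46, 2018.

A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39(3):930–944, 1993.

A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37(4):1034–1054, 1991.

A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.

W. D. Brinda, J. M. Klusowski, and A. R. Barron. Expected redundancy of mixtures from unconstrained families. Manuscript.

S. Chen and A. Kalavasis. Learning Gaussian mixture models using PSD density fitting. arXiv:2612.38154, 2026.

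S. Chen and A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. *STOC*, 2019.

I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.

I. Diakonikolas and D. M. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. *FOCS*, 2020.

I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

Do Ngoc Tuan and Dao Quang Hiep. Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890, 2026.

C. Dwork, M. P. Kim, O. Reingold, G. N. Rothblum, and G. Yona. Outcome indistinguishability. *STOC*, 2021.

J. Feldman, R. O'Donnell, and R. A. Servedio. Learning mixtures of product distributions over discrete domains. *SIAM Journal on Computing*, 37(5), 2008.

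K. Gatmiry, J. Kelner, and H. Lee. Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869, 2024.

P. Gopalan and A. Yehudayoff. Concentration for limited independence via inequalities for the elementary symmetric polynomials. *Theory of Computing*, 16, 2020.

Ú. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*, 2018.

L. K. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *The Annals of Statistics*, 20(1):608–613, 1992.

J. Q. Li. *Estimation of Mixture Models*. Thesis, Yale University, 1999.

B. G. Lindsay. The geometry of mixture likelihoods: a general theory. *The Annals of Statistics*, 11(1):86–94, 1983.

T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17:533–540, 1965.

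T. Tao. A Maclaurin type inequality. *Proceedings of the American Mathematical Society, Series B*, 12, 2025. arXiv:2310.05328.

C. Tosh and S. Dasgupta. Maximum likelihood estimation for mixtures of spherical Gaussians is NP-hard. *Journal of Machine Learning Research*, 18, 2018.

S. Vadhan and C. J. Zheng. Characterizing pseudoentropy and simplifying pseudorandom generator constructions. *STOC*, 2012.
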